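\documentclass[letterpaper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb R}
\newcommand{\Sph}{\mathbb S}
\newcommand{\TT}{\mathbb T}
\newcommand{\EE}{\mathbb E}
\newcommand{\cR}{\mathcal R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cJ}{\mathcal J}
\newcommand{\bu}{\mathbf u}
\newcommand{\by}{\mathbf y}
\newcommand{\eps}{\varepsilon}

\title{Dimension three is the threshold for the pure general uniform value of compact Euclidean nonexpansive control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider Lipschitz control systems that are nonexpansive on $\RR^d$ for the Euclidean norm and have a compact invariant set, with a continuous running cost depending only on the state. Li proved that one random control is then $\eps$-optimal for all sufficiently regular evaluations of the cost, and asked whether randomization is needed. We show that pure controls suffice for all such problems if and only if $d\le 3$. The positive part comes from a Poincar\'e--Bendixson theorem in space: for $d\le3$, the limit value is the infimum of the mean costs of the periodic relaxed trajectories in the closure of the reachable set. The key step, valid in every dimension, is a control version of Browder's fixed point theorem: some minimal invariant set has each of its metric neighbourhoods contractible in every larger one. In $\RR^3$ this reduces the recurrent motion outside that set to motion on two-dimensional spheres. In $\RR^4$ we give a system, linear in the state, for which even countable mixtures of pure controls fail.
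\end{abstract}

\section{Introduction}

Let $U$ be a compact metric space and let $\mathcal U$ be the set of \emph{controls}, that is, of measurable maps $\bu:\RR_+\to U$. We study the system
\begin{equation}\label{eq:dyn}
\by'(t)=f\big(\by(t),\bu(t)\big),\qquad \by(0)=y_0\in\RR^d .
\end{equation}
Throughout, $|\cdot|$ is the Euclidean norm, $f:\RR^d\times U\to\RR^d$ is Borel, and for some constant $L$,
\begin{equation}\label{eq:standing}
|f(y,u)-f(\bar y,u)|\le L|y-\bar y|,\qquad |f(y,u)|\le L(1+|y|)\qquad (y,\bar y\in\RR^d,\ u\in U).
\end{equation}
The solution of \eqref{eq:dyn} is written $\by(t,\bu,y_0)$. A bounded Borel running cost $g:\RR^d\to\RR$ completes the control problem $\cJ=\langle U,f,g\rangle$. An \emph{evaluation} is a probability measure $\theta$ on $\RR_+$. It defines a cost and a value:
\[
\gamma_\theta(y_0,\bu)=\int_{\RR_+} g\big(\by(t,\bu,y_0)\big)\,d\theta(t),\qquad V_\theta(y_0)=\inf_{\bu\in\mathcal U}\gamma_\theta(y_0,\bu).
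\]
We write $\gamma_{t,S}$ for $\gamma_\theta$ when $\theta$ is uniform on $[t,t+S]$, and $V_T$ for $V_\theta$ when $\theta$ is uniform on $[0,T]$.

A controller who knows only that $\theta$ varies slowly needs one control that is nearly optimal for all such $\theta$. This question has been studied for \emph{compact nonexpansive} problems (Definition \ref{def:cn}), a class that requires neither ergodicity nor controllability. Quincampoix and Renault \cite{QR} proved that $V_T$ converges to a function $V^*$, and that one deterministic control is $\eps$-optimal for all large horizons $T$. Li, Quincampoix and Renault \cite{LQR} extended the convergence to general evaluations. Li \cite{Li} then established the \emph{general uniform value}: one \emph{random} control is $\eps$-optimal for all sufficiently regular evaluations. Randomization enters that proof through a minmax theorem, and \cite[Remark 3.2]{Li} leaves open whether pure controls can do as well. In discrete time, the general uniform value of Renault and Venel \cite{RV} also uses mixed plays, while Venel and Ziliotto \cite{VZ} removed the randomization for Ces\`aro means.

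\medskip

We answer the question of \cite{Li} in every dimension. Pure controls suffice for all compact nonexpansive problems in $\RR^d$ exactly when $d\le3$ (Theorem \ref{thm:main}). For $d\le 3$ it is in fact enough to approach a periodic relaxed trajectory and to follow it forever (Theorem \ref{thm:per}).

In the plane, periodic optimization suffices for general systems by a theorem of Artstein and Bright \cite{AB}; see \cite{Br} for a class of surfaces. Colonius and Kliemann \cite{CK} obtained nearly optimal periodic solutions in the interior of control sets. In $\RR^3$, Poincar\'e--Bendixson theorems for linear and homogeneous switched systems were proved by Chitour, Gaye and Mason \cite{CGM} and by Bochi and Morris \cite{BM}. The latter work completes the solution of a stability problem whose answer also changes between dimensions three and four. In these results homogeneity provides a two-dimensional sphere on which to work. For competitive differential equations, a similar reduction of dimension is due to Hirsch \cite{Hi}.

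Here no sphere is given, and the main task is to find one. The distance to an invariant set is nonincreasing along trajectories, so recurrent motion takes place on its level sets. These may have handles, however, and the invariant set may itself carry complicated dynamics. We prove that in every dimension there is a minimal invariant set, which we call a \emph{core}, whose neighbourhoods are homotopically trivial and whose points can be steered together in a continuous way (Theorem \ref{thm:core}). The proof adapts the use of Chebyshev centres in the fixed point theory of nonexpansive maps \cite{Bro,Ki}, applying it to a homotopy class instead of a set or an orbit. In $\RR^3$, a theorem of Ferry and Fu on distance functions \cite{Fe,Fu} then shows that almost every level set of the distance to the core is a Lipschitz sphere. In $\RR^4$ a level set can contain a torus, and our counterexample places on it a Stepanoff flow \cite{Ox}, that is, an irrational flow with rest points inserted.

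\medskip

Section \ref{sec:prelim} fixes the definitions, and Section \ref{sec:main} states and illustrates the results. The core is constructed in Section \ref{sec:core}. Section \ref{sec:per} treats periodic optimization, and Section \ref{sec:pure} proves the threshold.

\section{Preliminaries}\label{sec:prelim}

Following \cite{LQR}, the regularity of an evaluation $\theta$ is measured by
\[
TV_s(\theta)=\sup_{Q\subset\RR_+\text{ Borel}}|\theta(Q)-\theta(Q+s)|,\qquad \overline{TV}_S(\theta)=\sup_{0\le s\le S}TV_s(\theta).
\]
The uniform law on any interval of length $T$ has $TV_s\le s/T$. The class of problems is that of \cite{Li}.

\begin{definition}\label{def:cn}
The problem $\cJ$ is \textbf{compact nonexpansive} if:
\begin{itemize}
\item[(A.1)] there is a nonempty compact set $Y\subset\RR^d$ that no solution of \eqref{eq:dyn} starting in $Y$ can leave;
\item[(A.2)] the cost $g$, a function of the state alone, is continuous on $Y$;
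\item[(A.3)] $\displaystyle\sup_{a\in U}\inf_{b\in U}\langle y_1-y_2,f(y_1,a)-f(y_2,b)\rangle\le0$ for all $y_1,y_2\in\RR^d$.
\end{itemize}
\end{definition}

\begin{proposition}[{\cite[Corollary 4.5]{LQR}}]\label{prop:LQR}
Let $\cJ$ be compact nonexpansive. There is a function $V^*:Y\to\RR$ such that, for each $\eps>0$, one can find $\eta,S>0$ with $\sup_Y|V_\theta-V^*|\le\eps$ whenever $\overline{TV}_S(\theta)\le\eta$. In particular $V_T\to V^*$ uniformly on $Y$.
\end{proposition}

As in \cite{Li}, controls may depend on the initial state. A \emph{pure control} is a Borel map $\bu:Y\times\RR_+\to U$. A \emph{random control} is a Borel map $\bu:Y\times\Omega\times\RR_+\to U$, where $\Omega$ is a standard probability space. For a random control, $\gamma_\theta(y_0,\bu)$ denotes the expected cost.

\begin{definition}
A pure or random control $\bu$ is \textbf{$\eps$-optimal} if there are $\eta,S>0$ such that
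\[
\gamma_\theta(y_0,\bu)\le V^*(y_0)+\eps\quad\text{for all }y_0\in Y\text{ and all }\theta\text{ with }\overline{TV}_S(\theta)\le\eta .
\]
The problem has a \textbf{pure general uniform value} if it has a pure $\eps$-optimal control for every $\eps>0$.
\end{definition}

Random $\eps$-optimal controls exist for every compact nonexpansive problem \cite[Theorem 3.1]{Li}. Our proofs do not use this result.

Let $F(y)$ be the closed convex hull of $f(y,U)$. A \emph{relaxed trajectory} is a locally absolutely continuous curve with $y'(t)\in F(y(t))$ almost everywhere. Relaxed trajectories are stable under concatenation and under locally uniform limits. Constant ones are counted as periodic. We denote by $\cR(x)$ the closure of the set of points visited by the relaxed trajectories starting at $x$.

A nonempty closed set $Z\subset\RR^d$ is \emph{invariant} if $\cR(z)\subset Z$ for all $z\in Z$. It is \emph{minimal} if it contains no smaller invariant set. We write $d_Z$ for the distance to $Z$, and $Z_r=\{d_Z\le r\}$.

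\begin{definition}
A \textbf{deformation} of duration $T\ge0$ is a continuous map $\Psi:\RR^d\times[0,T]\to\RR^d$ such that each $\Psi(x,\cdot)$ is a relaxed trajectory starting at $x$. Its \textbf{end map} is $\Psi(\cdot,T)$.
\end{definition}

Two deformations performed one after the other form a deformation.

\section{Main results}\label{sec:main}

\begin{theorem}\label{thm:main}
\begin{itemize}
\item[(i)] If $d\le3$, every compact nonexpansive problem in $\RR^d$ has a pure general uniform value.
\item[(ii)] If $d\ge4$ and $\eps>0$, there is a compact nonexpansive problem in $\RR^d$, with $f$ continuous and linear in the state and with $0\le g\le1$, and there is $y_0\in Y$ with $V^*(y_0)\le\eps$, such that the following holds. If a random control $\bu$ started at $y_0$ gives probability $p$ to a countable set of trajectories, then
\[
\sup_{t\ge0}\gamma_{t,S}(y_0,\bu)\ge p\qquad\text{for every }S>0 .
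\]
For $\eps<1$, this problem has no pure general uniform value.
\end{itemize}
\end{theorem}

\begin{remark}
In (ii), a pure control or a countable mixture of pure controls has $p=1$, so it guarantees nothing below the maximal cost. For an $\eps$-optimal random control, the atoms of the law of the trajectory from $y_0$ have total mass at most $2\eps$.
\end{remark}

Part (i) rests on the next result. For a periodic relaxed trajectory $p$ in $Y$, let $\bar g(p)$ be the mean of $g\circ p$ over a period.

\begin{theorem}\label{thm:per}
Let $\cJ$ be compact nonexpansive and $d\le3$. For every $y_0\in Y$,
\[
V^*(y_0)=\inf\big\{\bar g(p):\ p\text{ is a periodic relaxed trajectory contained in }\cR(y_0)\big\}.
\]
\end{theorem}

Theorem \ref{thm:per} relies in turn on a structural result that holds in all dimensions.

\begin{theorem}\label{thm:core}
Let $d\ge1$ and assume \eqref{eq:standing}, (A.1) and (A.3). There is a compact minimal invariant set $M\subset\RR^d$ such that:
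\begin{itemize}
\item[(i)] for all $0\le r<r'$, the inclusion $M_r\to M_{r'}$ is homotopic to a constant map;
\item[(ii)] for all $z\in M$ and $\eta>0$, the end map of some deformation sends all of $M$ to within distance $\eta$ of $z$.
\end{itemize}
\end{theorem}

We call such a set a \emph{core}. It need not meet $Y$.

\subsection{Illustration by examples}

If $U$ is a single point, the image of $M$ under an end map is invariant and hence equals $M$. By (ii), a core is then an equilibrium, and we recover Browder's theorem for nonexpansive flows in $\RR^d$. With controls there may be no invariant point: for $f(y,u)=u-y$ with $U\subset\RR^d$, the only minimal invariant set is the convex hull of $U$. Not every minimal invariant set is a core. For $f(y,u)=iuy$ on $\mathbb C$ with $U=[-1,1]$, all circles centred at $0$ are minimal, and only $\{0\}$ is a core.

Without controls, the motion on limit sets is isometric \cite{DS}. Controlled systems have no such rigidity. Let $b$ be any continuous tangent vector field on $U=\Sph^{d-1}$ and put
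\[
f(y,u)=\langle u,y\rangle b(u)-\langle b(u),y\rangle u-\big(y-\langle y,u\rangle u\big).
\]
This map is linear in $y$ and $\langle y,f(y,u)\rangle\le0$. So (A.3) holds, the unit ball is invariant, and $\{0\}$ is a core. Since $f(y,y)=b(y)$ on the sphere, every orbit of $b$ is a trajectory. Thus a level set of $d_M$ can carry an arbitrary vector field of $\Sph^{d-1}$.

\subsection{Role of the assumptions}

An irrational flow on a torus embedded in $\RR^3$ has no periodic orbit, although it preserves the flat distance of the torus. Hence Theorem \ref{thm:per} does not extend to systems that are only nonexpansive on $Y$ for some distance. Our proof uses that the norm in (A.3) is Euclidean, and that (A.3) holds on all of $\RR^d$, as in \cite{Li}. We make no claim for other norms, or when (A.3) is required only on $Y$.

\section{Proof of Theorem \ref{thm:core}}\label{sec:core}

\subsection{Some preliminary results}

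The first lemma is a form of the tracking property of \cite{QR}, obtained by extremal aiming. What we need in addition is the continuity in (a).

\begin{lemma}\label{lem:track}
Let $\ell:\RR_+\to\RR^d$ be a relaxed trajectory and let $\eps>0$.
\begin{itemize}
\item[(a)] For every $T$ there is a deformation $\Psi$ of duration $T$ with $|\Psi(x,t)-\ell(t)|\le|x-\ell(0)|+\eps$ for all $x\in\RR^d$ and $t\le T$.
\item[(b)] From every $x\in\RR^d$ starts a relaxed trajectory $x(\cdot)$ with $|x(t)-\ell(t)|\le|x-\ell(0)|$ for all $t\ge0$.
\item[(c)] There is a pure control $\bu$ with $|\by(t,\bu(x,\cdot),x)-\ell(t)|\le|x-\ell(0)|+\eps$ for all $x\in Y$ and $t\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
For $x,z\in\RR^d$ and $b\in U$ put
\[
e(x,z,b)=\sup_{a\in U}\langle z-x,f(z,a)-f(x,b)\rangle=\max_{w\in F(z)}\langle z-x,w-f(x,b)\rangle .
\]
This function is locally Lipschitz in $(x,z)$, uniformly in $b$. The variables $a$ and $b$ are separated in (A.3), so $\inf_b e(x,z,b)\le0$. Hence, for any $\eta>0$, countably many open sets $O_i=\{(x,z):e(x,z,b_i)<\eta\}$ cover $\RR^{2d}$.

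(a) Take a smooth locally finite partition of unity $(\chi_i)$ subordinate to $(O_i)$, and set $k(x,z)=\sum_i\chi_i(x,z)f(x,b_i)\in F(x)$. The map $k$ is locally Lipschitz and $|k(x,z)|\le L(1+|x|)$. The solutions of $x'=k(x,\ell(t))$ therefore form a deformation. They satisfy
\[
\tfrac12\tfrac{d}{dt}|\ell-x|^2\le\sum_i\chi_i(x,\ell)\,e(x,\ell,b_i)\le\eta .
\]
It suffices to choose $\eta$ with $2\eta T\le\eps^2$.

(b) Apply (a) with $T=n$ and $\eps=1/n$, and use Ascoli's theorem.

(c) Choose $\eta_n>0$ with $\sum_{n\ge0}4\eta_n\le\eps^2$. On $[n,n+1]$ use the cover associated with $\eta_n$ and a finite subdivision $(t_j)$. On $[t_j,t_{j+1})$ play $b_i$, where $i$ is the least index with $(\by(t_j),\ell(t_j))\in O_i$. The state stays in $Y$, so a small mesh, independent of $x$, ensures $e(\by(t),\ell(t),b_i)\le2\eta_n$ throughout the step. Thus $|\by-\ell|^2$ grows by at most $4\eta_n$ on $[n,n+1]$. By induction on the steps, the control is Borel in $(x,t)$.
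\end{proof}

By (c), $Y$ is invariant for relaxed trajectories too. By (b),
\begin{equation}\label{eq:reach}
\cR(x')\subset\cR(x)_{|x-x'|}\qquad(x,x'\in\RR^d).
\end{equation}
Taking $x\in Y$ shows that every $\cR(x')$ is compact. Each $\cR(x)$ is also invariant. Indeed, a point $z\in\cR(x)$ is a limit of points $z_n$ reached from $x$. These satisfy $\cR(z_n)\subset\cR(x)$, and \eqref{eq:reach} gives $\cR(z)\subset\cR(x)$. Finally, applying (b) from a nearest point of an invariant set $Z$, we see that
\begin{equation}\label{eq:lyap}
d_Z\text{ is nonincreasing along every relaxed trajectory.}
\end{equation}

\subsection{Main part of the proof}

By \eqref{eq:reach}, the function $x\mapsto\max\{|z|:z\in\cR(x)\}$ is continuous. It is at least $|x|$, so it attains its minimum $R_0$. Let $B$ be the closed ball of centre $0$ and radius $R_0$. Then $B$ contains an invariant set, and no smaller ball centred at $0$ does. By Zorn's lemma, $B$ contains a minimal invariant set $M$. We show that $M$ is a core. Let $\pi$ be the nearest point projection onto $B$, which is $1$-Lipschitz.

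\begin{lemma}\label{lem:shrink}
Let $\cA$ be a nonempty family of nonempty compact subsets of a fixed bounded set. Suppose that $\cA$ is stable under $\pi$ and under the end maps of all deformations. Then $\cA$ has members of arbitrarily small diameter.
\end{lemma}

\begin{proof}
For $c\in\RR^d$ let
\[
\rho(c)=\inf_{A\in\cA}\ \max_{a\in A}|a-c| .
\]
The function $\rho$ is $1$-Lipschitz and tends to infinity with $|c|$. It attains its minimum $\rho_0$ on a nonempty compact set $C$. We must show that $\rho_0=0$.

Let $\ell$ be a relaxed trajectory. Applying the deformations of Lemma \ref{lem:track}(a) to the members of $\cA$, we get $\rho(\ell(T))\le\rho(\ell(0))$ for all $T$. Hence $C$ is invariant.

Let $c\in C$ and $\bar c=\pi(c)$. Given $\eps>0$, choose $A\in\cA$ contained in the closed ball of centre $c$ and radius $\rho_0+\eps$. Every $b\in\pi(A)$ satisfies $|b-\bar c|\le\rho_0+\eps$ and $|b|\le R_0$. For $0<\lambda<1$ we have the identity
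\[
|b-(1-\lambda)\bar c|^2=(1-\lambda)|b-\bar c|^2+\lambda|b|^2-\lambda(1-\lambda)|\bar c|^2 .
\]
Since $\pi(A)\in\cA$, letting $\eps\to0$ gives
\[
\rho_0^2\le\rho\big((1-\lambda)\bar c\big)^2\le(1-\lambda)\rho_0^2+\lambda R_0^2-\lambda(1-\lambda)|\bar c|^2 .
\]
Subtract $(1-\lambda)\rho_0^2$, divide by $\lambda$ and let $\lambda\to0$. This yields $|\bar c|^2\le R_0^2-\rho_0^2$.

Suppose that $\rho_0>0$. Then $|\pi(c)|<R_0$, which forces $c=\bar c$. So the invariant set $C$ lies in the ball of centre $0$ and radius $(R_0^2-\rho_0^2)^{1/2}<R_0$. This contradicts the choice of $R_0$.
\end{proof}

\noindent\textbf{Proof of (i).} Let $\cA$ consist of the sets $h(M_r)$, where $h:M_r\to M_r$ is continuous and homotopic to the identity within $M_r$. By \eqref{eq:lyap}, a deformation restricts to a homotopy within $M_r$. So $\cA$ is stable under end maps. For $z\in M\subset B$ we have $|\pi(x)-z|\le|x-z|$. Hence the segment from $x\in M_r$ to $\pi(x)$ stays in $M_r$, and $\cA$ is stable under $\pi$.

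By Lemma \ref{lem:shrink}, some $h(M_r)\in\cA$ has diameter at most $r'-r$. Contract it along segments to one of its points. This contraction stays within distance $r'-r$ of a point of $M_r$, and thus within $M_{r'}$.

\medskip
\noindent\textbf{Proof of (ii).} Let $\cA$ consist of the images of $M$ under end maps. These are subsets of $M$, so $\pi$ fixes them, and Lemma \ref{lem:shrink} gives one of them, $A$, of diameter at most $\eta/3$. Take $a\in A$. By minimality $\cR(a)=M$, so a relaxed trajectory from $a$ comes within $\eta/3$ of $z$. Continue with the deformation that tracks it with error $\eta/3$, given by Lemma \ref{lem:track}(a). \qed

\section{Proof of Theorem \ref{thm:per}}\label{sec:per}

Adding coordinates with zero velocity, and replacing $Y$ by $Y\times\{0\}$, preserves Definition \ref{def:cn}. We may therefore assume $d=3$. Fix a core $M$ and write $\Sigma_r=\{d_M=r\}$. Let $\omega_g$ be the modulus of continuity of $g$ on $Y$, and $\|g\|=\max_Y|g|$. By Lemma \ref{lem:track}(c), the values $V_\theta$ on $Y$ do not change when relaxed trajectories are allowed. Lemma \ref{lem:track}(b) then gives
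\begin{equation}\label{eq:Vcont}
|V^*(x)-V^*(x')|\le\omega_g(|x-x'|)\qquad(x,x'\in Y).
\end{equation}

\subsection{Some preliminary results}

Call $r>0$ \emph{regular} if the Clarke generalized gradient $\partial d_M(x)$ does not contain $0$ for any $x\in\Sigma_r$. We use the following theorem of Ferry and Fu \cite{Fe,Fu}; see also \cite[Theorem 5.3 and Lemma 5.5]{RZ}. \emph{For the distance to any nonempty compact subset of $\RR^3$, Lebesgue-almost every $r>0$ is regular.}

\begin{lemma}\label{lem:sphere}
Let $r$ be regular. Then $\Sigma_r$ is bi-Lipschitz homeomorphic to $\Sph^2$, and every continuous map of $M_r$ into itself has a fixed point.
\end{lemma}

\begin{proof}
The map $\partial d_M$ is upper semicontinuous with compact convex values. By separation and a partition of unity, there are $\eta\in(0,r/3)$ and a smooth compactly supported vector field $X$ such that $\langle p,X(x)\rangle\ge1$ whenever $|d_M(x)-r|\le3\eta$ and $p\in\partial d_M(x)$. Mollifying $d_M$ at a small scale gives a smooth function $\psi$ with $|\psi-d_M|<\eta$ everywhere and $\langle\nabla\psi,X\rangle\ge1/2$ on $W=\{|d_M-r|\le2\eta\}$. Thus $N=\{\psi\le r\}$ is a compact smooth $3$-manifold with boundary $\partial N=\{\psi=r\}$, and $M_{r-\eta}\subset N\subset M_{r+\eta}$.

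Within $W$, both $d_M$ and $\psi$ increase at rate at least $1/2$ along the orbits of $X$. An orbit that meets $W$ therefore crosses it once, and meets each of $\Sigma_r$ and $\partial N$ exactly once. The two hitting times are Lipschitz functions of the starting point in $W$, by this lower bound on the rate and the Lipschitz continuity of $d_M$, $\psi$ and the flow. Sliding along orbits thus gives a bi-Lipschitz homeomorphism $\Sigma_r\to\partial N$. It also gives retractions of $M_{r+2\eta}$ onto $N$ and onto $M_r$.

By Theorem \ref{thm:core}(i), the inclusions of $N$ and $M_r$ into $M_{r+2\eta}$ are homotopic to constants. Composing with the retractions, we find that $N$ and $M_r$ are contractible. The set $M_r$ is a compact contractible neighbourhood retract of $\RR^3$, so the Lefschetz theorem gives the fixed point property. Lefschetz duality $H_k(N,\partial N)\cong H^{3-k}(N)$ and the exact sequence of the pair show that $\partial N$ has the homology of $\Sph^2$; see \cite{Ha} for these facts. By the classification of surfaces, $\partial N$ is diffeomorphic, and so bi-Lipschitz homeomorphic, to $\Sph^2$.
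\end{proof}

The next lemma is the counterpart of the planar theorem of \cite{AB} for a Lipschitz image of the sphere. Since the parametrization is not differentiable, we give a proof. It is based on the classical decomposition of two-dimensional divergence-free fields into level curves.

\begin{lemma}\label{lem:planar}
Let $\Pi:\RR^3\to\RR^3$ be Lipschitz. Let $(\xi(t))_{t\ge0}$ be a stationary process whose paths lie in $\Sph^2$ and have a common Lipschitz constant, and suppose that $\Pi\circ\xi$ is almost surely a relaxed trajectory. Let $m$ be the law of $\xi(0)$, and let $G$ be a continuous function on its support. Then there is a periodic curve $c$ in the support of $m$, possibly constant, such that $\Pi\circ c$ is a relaxed trajectory and the mean of $G\circ c$ is at most $\int G\,dm$.
\end{lemma}

\begin{proof}
\emph{Step 1: mean velocities.} Define bounded Borel maps $v,w:\Sph^2\to\RR^3$ by requiring that, for every bounded Borel function $h$,
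\[
\int hv\,dm=\EE\int_0^1h(\xi(t))\,\xi'(t)\,dt,\qquad
\int hw\,dm=\EE\int_0^1h(\xi(t))\,(\Pi\circ\xi)'(t)\,dt .
\]
They are the conditional expectations of the two velocities given the position, at a uniform time in $[0,1]$. Hence, for $m$-almost every $\zeta$, the vector $v(\zeta)$ is tangent to $\Sph^2$ and, by convexity, $w(\zeta)\in F(\Pi(\zeta))$. For smooth $\phi$, stationarity gives
\begin{equation}\label{eq:div}
\int\langle\nabla\phi,v\rangle\,dm=\EE\big[\phi(\xi(1))-\phi(\xi(0))\big]=0 .
\end{equation}
Let $\Pi_k$ be mollifications of $\Pi$. They have a common Lipschitz constant and converge uniformly to $\Pi$. So, for every Lipschitz curve $c$, we have $(\Pi_k\circ c)'\to(\Pi\circ c)'$ weakly-$*$ in $L^\infty$. Applying this to the paths of $\xi$ and using dominated convergence, we obtain
\begin{equation}\label{eq:weak}
\int h\,D\Pi_k\,v\,dm\longrightarrow\int hw\,dm\qquad\text{for every bounded Borel }h .
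\end{equation}
In particular $w=0$ almost everywhere on $\{v=0\}$. Thus, for $m$-almost every $\zeta$ in this set, $\Pi(\zeta)$ is a constant relaxed trajectory.

\emph{Step 2: closed curves.} By \eqref{eq:div}, the tangent vector measure $vm$ is divergence free. Since $\Sph^2$ is simply connected, $vm=\nabla^\perp\beta$ for a function $\beta$ of bounded variation on $\Sph^2$, where $\perp$ is the rotation by a right angle. Put $T_\lambda=\nabla^\perp\mathbf 1_{\{\beta>\lambda\}}$. The coarea formula \cite[4.5.9]{Fed} gives
\[
vm=\int_\RR T_\lambda\,d\lambda,\qquad |v|m=\int_\RR|T_\lambda|\,d\lambda .
\]
For almost every $\lambda$, $T_\lambda$ is an integral $1$-current without boundary. Such a current is an at most countable sum of oriented closed Lipschitz curves whose lengths add up to its mass \cite[4.2.25]{Fed}. Call these curves $c_{\lambda,j}$ and parametrize them by arc length $\tau$. Then, for every Borel $h\ge0$ and every bounded Borel vector field $Z$,
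\begin{align*}
\int h|v|\,dm&=\int_\RR\sum_j\int h(c_{\lambda,j}(\tau))\,d\tau\,d\lambda,\\
\int\langle Z,v\rangle\,dm&=\int_\RR\sum_j\int\big\langle Z(c_{\lambda,j}(\tau)),c_{\lambda,j}'(\tau)\big\rangle\,d\tau\,d\lambda .
\end{align*}
Compare these identities for $h=1$ and $Z=\mathbf 1_{\{v\ne0\}}v/|v|$. For almost every $\lambda$, each curve $c=c_{\lambda,j}$ satisfies $v(c)\ne0$ and $c'=v(c)/|v(c)|$ almost everywhere. The choice $h=\mathbf 1_{\{v\neq0\}}/|v|$ shows that $P_{\lambda,j}=\int d\tau/|v(c_{\lambda,j}(\tau))|$ is finite for almost every $\lambda$.

Reparametrize each curve by $dt=d\tau/|v(c)|$. We obtain closed Lipschitz curves, still denoted $c_{\lambda,j}$, defined on $[0,P_{\lambda,j}]$ and satisfying $c'=v(c)$ almost everywhere. For every bounded Borel $h$,
\begin{equation}\label{eq:decomp}
\int_{\{v\ne0\}}h\,dm=\int_\RR\sum_j\int_0^{P_{\lambda,j}}h(c_{\lambda,j}(t))\,dt\,d\lambda .
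\end{equation}

\emph{Step 3: the curves give relaxed trajectories.} Let $\tilde w(\zeta)$ be the derivative of $\Pi$ at $\zeta$ in the direction $v(\zeta)$ when it exists, and $0$ otherwise. This is a bounded Borel map. Let $c$ be one of the curves, and let $t$ be a time at which $c'(t)=v(c(t))$ and $\Pi\circ c$ is differentiable. Since $\Pi$ is Lipschitz, the directional derivative exists at $c(t)$, and $(\Pi\circ c)'(t)=\tilde w(c(t))$.

Let $h$ be a bounded Borel function vanishing on $\{v=0\}$. By \eqref{eq:decomp}, weak-$*$ convergence along each curve, and dominated convergence,
\[
\int h\,D\Pi_k\,v\,dm=\int_\RR\sum_j\int_0^{P_{\lambda,j}}h(c_{\lambda,j})\,(\Pi_k\circ c_{\lambda,j})'\,dt\,d\lambda\longrightarrow\int h\tilde w\,dm .
\]
Comparison with \eqref{eq:weak} gives $\tilde w(\zeta)=w(\zeta)\in F(\Pi(\zeta))$ for $m$-almost every $\zeta\in\{v\ne0\}$.

By \eqref{eq:decomp}, given an $m$-null Borel set, for almost every $\lambda$ the curves $c_{\lambda,j}$ spend zero time in it. Therefore, for almost every $\lambda$, each $c_{\lambda,j}$ lies in the support of $m$, and $\Pi\circ c_{\lambda,j}$ extends to a periodic relaxed trajectory.

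Step 1 and \eqref{eq:decomp} now express $m$ as an average of the normalized occupation measures of constant or periodic curves $c$ in the support of $m$ for which $\Pi\circ c$ is a relaxed trajectory. The mean of $G$ cannot exceed $\int G\,dm$ on all of them.
\end{proof}

\subsection{Main part of the proof}

Let $p$ be a periodic relaxed trajectory in $\cR(y_0)$ and let $\eta>0$. Approach $p(0)$ and then apply Lemma \ref{lem:track}(b). This gives a relaxed trajectory $\ell$ from $y_0$ and a time $T_0$ with
\begin{equation}\label{eq:follow}
|\ell(T_0+t)-p(t)|\le\eta\qquad(t\ge0).
\end{equation}
Hence $V^*(y_0)\le\bar g(p)+\omega_g(\eta)$, and one inequality follows.

The converse has three parts. Part A finds long, nearly optimal arcs at an almost constant distance $\delta$ from the core. Part B treats the case $\delta=0$, and Part C the case $\delta>0$.

\medskip
\noindent\textbf{Part A.} For each $n$, take a trajectory from $y_0$ whose mean cost on $[0,n^3]$ is at most $V_{n^3}(y_0)+1/n$. Cut $[0,n^3]$ into $n^2$ blocks of length $n$. By \eqref{eq:lyap}, $d_M$ drops by more than $1/n$ on at most $n\,d_M(y_0)$ blocks. Their proportion tends to $0$ and $g$ is bounded, so one of the other blocks has mean cost at most $V^*(y_0)+o(1)$. Move the origin of time to the start of that block. Along a subsequence, we obtain relaxed trajectories $y_n:\RR_+\to\cR(y_0)$ and a number $\delta\ge0$ such that $y_n(0)$ converges and
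\begin{equation}\label{eq:arcs}
\limsup_n\frac1n\int_0^ng(y_n(t))\,dt\le V^*(y_0),\qquad \max_{0\le t\le n}|d_M(y_n(t))-\delta|\to0 .
\end{equation}

\medskip
\noindent\textbf{Part B: $\delta=0$.} The point $z=\lim y_n(0)$ lies in $M\cap\cR(y_0)$, so $M=\cR(z)\subset\cR(y_0)$. Fix $\eta>0$. Theorem \ref{thm:core}(ii) gives a deformation, of duration $T$ say, that sends $M$ to within $\eta$ of $z$. Take $n$ with $|y_n(0)-z|\le\eta$. Continue with a deformation of duration $n$ that tracks $y_n$ with error $\eta$, as in Lemma \ref{lem:track}(a).

The end map $h$ of the combined deformation sends each $M_r$ into itself, by \eqref{eq:lyap}. By Lemma \ref{lem:sphere}, $h$ has a fixed point in $M_r$ for every regular $r$. Letting $r\to0$ through regular values gives a fixed point in $M$. Its trajectory under the deformation extends to a relaxed trajectory $p$ in $M$ of period $T+n$, with $|p(T+t)-y_n(t)|\le3\eta$ for $0\le t\le n$. Therefore
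\[
\bar g(p)\le\frac{1}{T+n}\Big(T\|g\|+\int_0^ng(y_n(t))\,dt\Big)+\omega_g(3\eta).
\]
Let $n\to\infty$ and then $\eta\to0$. By \eqref{eq:arcs}, the infimum in Theorem \ref{thm:per} is at most $V^*(y_0)$.

\medskip
\noindent\textbf{Part C: $\delta>0$.} The value $\delta$ may fail to be regular, so we pass to a lower level. Fix a regular $r\in(0,\delta)$. For large $n$ we have $\delta_n:=d_M(y_n(0))>r$. On a shortest segment from $y_n(0)$ to $M$, let $x_n(0)$ be the point at distance $r$ from $M$. Lemma \ref{lem:track}(b) and \eqref{eq:lyap} give a relaxed trajectory $x_n$ from this point with
\[
|x_n(t)-y_n(t)|\le\delta_n-r,\qquad d_M(x_n(t))\le r\qquad(t\ge0).
\]
Consider the law of the path $(x_n,y_n)(\tau+\cdot)$, where $\tau$ is uniform on $[0,n]$. All these paths are uniformly bounded and uniformly Lipschitz. So a subsequence of the laws converges weakly, for the topology of locally uniform convergence. A shift by $t$ changes the $n$-th law by at most $t/n$ on each event, so the limit is stationary. We obtain a stationary process $(x(t),y(t))$ whose two components are relaxed trajectories. By \eqref{eq:arcs}, it satisfies $\EE\,g(y(0))\le V^*(y_0)$ and takes its values in the compact set
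\[
\Gamma=\big\{(x,y):\ y\in\cR(y_0),\ d_M(y)=\delta,\ d_M(x)\le r,\ |x-y|\le\delta-r\big\}.
\]

We claim that $\Gamma$ is a Lipschitz graph over a subset of $\Sigma_r$. Let $(x,y)\in\Gamma$, and let $z$ be a point of $M$ nearest to $x$. Then
\[
\delta\le|y-z|\le|y-x|+|x-z|\le\delta .
\]
So equality holds throughout. Consequently $x\in\Sigma_r$, the point $z$ is also nearest to $y$, and $x=(1-r/\delta)z+(r/\delta)y$. Let $(\bar x,\bar y,\bar z)$ be a second such triple. Adding $|y-z|^2\le|y-\bar z|^2$ and $|\bar y-\bar z|^2\le|\bar y-z|^2$ gives $\langle y-\bar y,z-\bar z\rangle\ge0$. Hence
\[
\langle x-\bar x,y-\bar y\rangle\ge\frac r\delta|y-\bar y|^2,\qquad\text{so that}\qquad|y-\bar y|\le\frac\delta r|x-\bar x| .
\]
This proves the claim.

Let $\Phi:\Sigma_r\to\Sph^2$ be the bi-Lipschitz homeomorphism of Lemma \ref{lem:sphere}. By the claim, the rule $\Phi(x)\mapsto y$ for $(x,y)\in\Gamma$ defines a Lipschitz map from a compact subset of $\Sph^2$ into $\cR(y_0)$. Extend it to a Lipschitz map $\Pi:\RR^3\to\RR^3$. The process $\xi(t)=\Phi(x(t))$ lives in that compact subset, and $\Pi\circ\xi=y$. Lemma \ref{lem:planar}, applied with $G=g\circ\Pi$, gives a periodic relaxed trajectory $p=\Pi\circ c$ in $\cR(y_0)$ with
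\[
\bar g(p)\le\EE\,g(y(0))\le V^*(y_0).
\]
This completes the proof of Theorem \ref{thm:per}. \qed

\section{Proof of Theorem \ref{thm:main}}\label{sec:pure}

\subsection{Dimension at most three}

Fix $\eps>0$, and choose $\eta>0$ with $\omega_g(3\eta)\le\eps$. Let $y_0\in Y$. Theorem \ref{thm:per} gives a periodic relaxed trajectory $p$ in $\cR(y_0)$ with $\bar g(p)\le V^*(y_0)+\eps$. Take $\ell$ and $T_0$ as in \eqref{eq:follow}, and apply Lemma \ref{lem:track}(c) to $\ell$ with error $\eta$. From any $x\in Y$ with $|x-y_0|<\eta$, the resulting pure control $\bu$ keeps the state within $3\eta$ of $p(t-T_0)$ at all times $t\ge T_0$. Since $p$ is periodic, for all large $S$ and all such $x$,
\begin{equation}\label{eq:windows}
\sup_{t\ge0}\gamma_{t,S}(x,\bu)\le V^*(y_0)+3\eps\le V^*(x)+4\eps ,
\end{equation}
where the last step uses \eqref{eq:Vcont}. Cover $Y$ by finitely many of these balls of radius $\eta$. At $x$, use the control attached to the first ball containing $x$. This gives one pure control $\bu$ and one $S$ such that $\sup_t\gamma_{t,S}(x,\bu)\le V^*(x)+4\eps$ for all $x\in Y$.

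It remains to pass from intervals to general evaluations, as in \cite{Li}. Put $k(t)=g(\by(t,\bu(x,\cdot),x))$ and $\theta_s(Q)=\theta(Q+s)$. The signed measure $\theta_s-\theta$ has total variation norm at most $2\,TV_s(\theta)$. Taking $Q=\RR_+$ gives $\theta([0,s))\le TV_s(\theta)$. Hence
\[
\int k(t)\,d\theta(t)-\int k(t+s)\,d\theta(t)=\int_{[0,s)}k\,d\theta+\int k(t+s)\,d(\theta_s-\theta)(t)\le3\|g\|\,TV_s(\theta).
\]
Averaging over $s\in[0,S]$, we get for all $x\in Y$
\[
\gamma_\theta(x,\bu)\le\int\gamma_{t,S}(x,\bu)\,d\theta(t)+3\|g\|\,\overline{TV}_S(\theta)\le V^*(x)+4\eps+3\|g\|\,\overline{TV}_S(\theta).
\]
So $\bu$ is $5\eps$-optimal, which proves (i).

\subsection{Dimension at least four}

Adding coordinates with zero velocity, we may assume $d=4$. Identify $\RR^4$ with $\mathbb C^2$, keeping the real inner product, and set
\[
\TT=\big\{(z_1,z_2):|z_1|=|z_2|=1/\sqrt2\big\},\qquad K(z_1,z_2)=(iz_1,i\sqrt2\,z_2),\qquad e=(1,1)/\sqrt2 .
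\]
Let $\sigma(y)=|y-\langle y,e\rangle e|$ be the distance to the line $\RR e$. This function is even, $1$-Lipschitz and positively homogeneous. For a small $\kappa>0$, to be chosen below, define
\[
U=\TT,\qquad f(y,u)=\sigma(u)Ky-\big(y-\langle y,u\rangle u\big),\qquad g(y)=\max\{0,\,1-\sigma(y)/\kappa\}.
\]
The map $f$ is linear in $y$. Since $K$ is skew-symmetric and $|u|=1$,
\begin{equation}\label{eq:diss}
\langle y,f(y,u)\rangle=-|y-\langle y,u\rangle u|^2\le0 .
\end{equation}
So (A.3) holds with $b=a$, and the problem is compact nonexpansive with $Y$ the closed unit ball.

\medskip
\noindent\textbf{Part A: the limit value.} The Lipschitz vector field $\sigma(y)Ky$ is tangent to $\TT$ and vanishes there only at $\pm e$. Its orbits in $\TT$ are trajectories, obtained with $\bu(t)=\by(t)$. Near $\pm e$, the function $\sigma$ is comparable to the distance to these points, so $1/\sigma$ is integrable on the surface $\TT$. Let $\mu$ be the probability on $\TT$ with density proportional to $1/\sigma$. The field $Ky$ is divergence free on $\TT$, so the flow of $\sigma(y)Ky$ preserves $\mu$. Therefore, for every $T$,
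\[
\int V_T\,d\mu\le\int g\,d\mu\le\mu(\sigma<\kappa).
\]
Choose $\kappa$ with $\mu(\sigma<\kappa)\le\eps$ and let $T\to\infty$. Some $y_0\in\TT$ then satisfies $V^*(y_0)\le\eps$.

\medskip
\noindent\textbf{Part B: long stays near the line $\RR e$.}

\begin{lemma}\label{lem:stall}
Let $y(\cdot)$ be a solution of \eqref{eq:dyn} starting in $Y$, and let $\eta,S>0$. There is $S'$ such that every interval of length $S'$ in $\RR_+$ contains an interval of length $S$ on which $\sigma(y(t))<\eta$.
\end{lemma}

\begin{proof}
Suppose not. Then there are $t_n\to\infty$ such that $[t_n,t_n+n]$ contains no such interval. Along a subsequence, $y(t_n+\cdot)$ converges locally uniformly to a curve $z$ with
\begin{equation}\label{eq:nostall}
\max_{[t,t+S]}\sigma\circ z\ge\eta\qquad\text{for all }t\ge0 .
\end{equation}
By \eqref{eq:diss}, $|y(t)|$ decreases to a limit $r$, and $q=y-\langle y,\bu\rangle\bu$ is square integrable on $\RR_+$. Thus $|z|\equiv r$, and $r\ge\eta$ by \eqref{eq:nostall}. Moreover $\int_{t_n}^{t_n+T}|q|\to0$ for each $T$.

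Put $\hat y=y/|y|$. The sine of the angle between the lines $\RR\hat y$ and $\RR\bu$ is $|q|/|y|$. So one of the points $\pm\bu\in\TT$ is within $\sqrt2\,|q|/r$ of $\hat y$. Since $\sigma$ is even and $1$-Lipschitz, there is a constant $C$ such that, almost everywhere,
\[
d_\TT(\hat y)\le C|q|,\qquad |y'-\sigma(\hat y)Ky|\le C|q| .
\]
Passing to the limit, the curve $\hat z=z/r$ lies in $\TT$ and solves $\hat z'=\sigma(\hat z)K\hat z$.

Hence $\hat z(t)=\exp(\tau(t)K)\hat z(0)$, where $\tau(t)=\int_0^t\sigma(\hat z)$. If $\tau$ is bounded, then $\inf_t\sigma(\hat z(t))=0$. If $\tau$ is unbounded, the orbit is dense in $\TT$ because $\sqrt2$ is irrational, and the infimum is again $0$. Finally $|(\sigma\circ\hat z)'|\le|\hat z'|\le\sqrt2\,\sigma(\hat z)$, so Gronwall's lemma gives
\[
\max_{[t,t+S]}\sigma\circ z\le\max_{[t,t+S]}\sigma\circ\hat z\le \exp(\sqrt2\,S)\,\sigma(\hat z(t)).
\]
For a suitable $t$, this contradicts \eqref{eq:nostall}.
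\end{proof}

\noindent\textbf{Part C: conclusion.} We claim that, for any solutions $y^1,\dots,y^n$ starting in $Y$ and any $\eta,S>0$, there is an interval of length $S$ on which $\sigma(y^i(t))<\eta$ for all $i$. For $n=1$ this follows from Lemma \ref{lem:stall}. For $n>1$, take the length $S'$ that the lemma gives for $y^n$. By induction, some interval of length $S'$ works for $y^1,\dots,y^{n-1}$. It contains an interval of length $S$ that also works for $y^n$.

Now let a random control $\bu$ started at $y_0$ give probability $p$ to a countable set of trajectories. For any $p'<p$, finitely many of them have total probability at least $p'$. Apply the claim to these, with $\eta<\kappa$. Since $g\ge0$, we find $t$ with
\[
\gamma_{t,S}(y_0,\bu)\ge p'(1-\eta/\kappa).
\]
Letting $\eta\to0$ and $p'\to p$ gives the inequality in (ii).

A pure control has $p=1$. The uniform laws on $[t,t+S]$ become arbitrarily regular as $S\to\infty$, uniformly in $t$. So no pure control is $\eps'$-optimal for $\eps'<1-\eps$. This proves (ii). \qed

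\begin{thebibliography}{99}

\bibitem{AB} {\sc Z. Artstein and I. Bright}, {\em Periodic optimization suffices for infinite horizon planar optimal control}, SIAM J. Control Optim., 48 (2010), pp. 4963--4986.

\bibitem{BM} {\sc J. Bochi and I. D. Morris}, {\em A Poincar\'e--Bendixson theorem for Bebutov shifts and applications to switched systems}, arXiv:2601.05863, 2026.

\bibitem{Br} {\sc I. Bright}, {\em A reduction of topological infinite-horizon optimization to periodic optimization in a class of compact 2-manifolds}, J. Math. Anal. Appl., 394 (2012), pp. 84--101.

\bibitem{Bro} {\sc F. E. Browder}, {\em Nonexpansive nonlinear operators in a Banach space}, Proc. Nat. Acad. Sci. U.S.A., 54 (1965), pp. 1041--1044.

\bibitem{CGM} {\sc Y. Chitour, M. Gaye and P. Mason}, {\em Geometric and asymptotic properties associated with linear switched systems}, arXiv:1409.4524, 2014.

\bibitem{CK} {\sc F. Colonius and W. Kliemann}, {\em Infinite time optimal control and periodicity}, Appl. Math. Optim., 20 (1989), pp. 113--130.

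\bibitem{DS} {\sc C. M. Dafermos and M. Slemrod}, {\em Asymptotic behavior of nonlinear contraction semigroups}, J. Funct. Anal., 13 (1973), pp. 97--106.

\bibitem{Fed} {\sc H. Federer}, {\em Geometric Measure Theory}, Springer, 1969.

\bibitem{Fe} {\sc S. Ferry}, {\em When $\epsilon$-boundaries are manifolds}, Fund. Math., 90 (1975/76), pp. 199--210.

\bibitem{Fu} {\sc J. H. G. Fu}, {\em Tubular neighborhoods in Euclidean spaces}, Duke Math. J., 52 (1985), pp. 1025--1046.

\bibitem{Ha} {\sc A. Hatcher}, {\em Algebraic Topology}, Cambridge University Press, 2002.

\bibitem{Hi} {\sc M. W. Hirsch}, {\em Systems of differential equations which are competitive or cooperative: III. Competing species}, Nonlinearity, 1 (1988), pp. 51--71.

\bibitem{Ki} {\sc W. A. Kirk}, {\em A fixed point theorem for mappings which do not increase distances}, Amer. Math. Monthly, 72 (1965), pp. 1004--1006.

\bibitem{Li} {\sc X. Li}, {\em Uniform value for some nonexpansive optimal control problems with general evaluations}, arXiv preprint, March 2016.

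\bibitem{LQR} {\sc X. Li, M. Quincampoix and J. Renault}, {\em Limit value for optimal control with general means}, Discrete Contin. Dyn. Syst., 36 (2016), pp. 2113--2132.

\bibitem{Ox} {\sc J. C. Oxtoby}, {\em Stepanoff flows on the torus}, Proc. Amer. Math. Soc., 4 (1953), pp. 982--987.

\bibitem{QR} {\sc M. Quincampoix and J. Renault}, {\em On the existence of a limit value in some nonexpansive optimal control problems}, SIAM J. Control Optim., 49 (2011), pp. 2118--2132.

\bibitem{RZ} {\sc J. Rataj and L. Zaj\'{\i}\v{c}ek}, {\em Critical values and level sets of distance functions in Riemannian, Alexandrov and Minkowski spaces}, arXiv:0911.4020, 2009.

\bibitem{RV} {\sc J. Renault and X. Venel}, {\em A distance for probability spaces, and long-term values in Markov decision processes and repeated games}, arXiv:1202.6259, 2012.

\bibitem{VZ} {\sc X. Venel and B. Ziliotto}, {\em Pathwise uniform value in gambling houses and partially observable Markov decision processes}, arXiv:1505.07495, 2015.

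\end{thebibliography}
\end{document}
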